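# A Short Proof of the Byrd–Schnabel–Shultz Bound for Approximate Trust Region Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Byrd, Schnabel, and Shultz proved that a trust region step satisfying the usual gradient and negative curvature decrease conditions attains a fixed fraction of the optimal reduction in the quadratic model. Their hypothesis is that the model Hessian $B$ has smallest eigenvalue $\lambda_1\neq0$ with $\|B\|/|\lambda_1|\le\kappa$. We give a shorter proof of this theorem, with one of its constants slightly improved. The proof completes a square in one variable and then substitutes two values of a parameter. A third value shows that when $\lambda_1<0$ and $\kappa$ is large, the same conditions guarantee a fraction of order $\kappa^{-1/2}$.

## 1. Introduction.

This paper is concerned with approximate solutions of the trust region problem

$$\text{minimize } \{g^Td+\tfrac12 d^TBd : \|d\|\le\Delta\}, \tag{1.1}$$

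whose data are a vector $g\in R^n$, a symmetric matrix $B\in R^{n\times n}$, and a radius $\Delta>0$. The objective in (1.1) is called the quadratic model. We ask how much of the optimal reduction in this model is guaranteed by two standard conditions on a step.

The first condition goes back to Powell [1970], and measures a step against steepest descent. The second, used by Shultz, Schnabel, and Byrd [1985], measures it against a direction of most negative curvature. The methods of Gay [1981], Sorensen [1982], and Moré and Sorensen [1983] meet the stronger requirement of attaining a fixed fraction of the optimal reduction. For convex models, Yuan [2000] shows that the truncated conjugate gradient method attains the fraction $\frac12$.

Byrd, Schnabel, and Shultz [1986] connect the two kinds of requirement. They show by examples that the two conditions alone guarantee no fixed fraction. Their Theorem 2 then supplies an explicit fraction when $\|B\|$ is at most $\kappa$ times the absolute value of the smallest eigenvalue of $B$. Their proof, the only earlier one that we know, has three cases, each with its own upper bound on the optimal reduction.

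Our purpose is to show that a single upper bound suffices, if it contains a free parameter. The bound comes from adding and subtracting a multiple of $\|d\|^2$. This device is not new. It is a scalar form of the Lagrange multiplier argument behind the shifted matrix $B+\alpha I$ of Gay, Sorensen, and Moré and Sorensen. Gratton and Toint [2022, Lemma 2.4] also use it, shifting the smallest eigenvalue to zero in order to compare the optimal reduction with $\|g\|$. What we add is the choice of shift. When $B$ has a negative eigenvalue, we shift past zero, just far enough that the expression in Powell's condition appears in the upper bound. It is then unnecessary to distinguish large radii from small ones.

Section 2 states the conditions and proves the theorem. Section 3, which is not needed for that proof, examines the dependence on $\kappa$. Section 4 contains some closing remarks.

## 2. Comparison of the Approximate and Optimal Reductions.

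We begin with the notation, which is that of Byrd, Schnabel, and Shultz [1986].

The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm that it induces.

The smallest eigenvalue of $B$ is written $\lambda_1(B)$, or simply $\lambda_1$.

The reduction in the model at $d\in R^n$ is $pred(d,g,B)=-g^Td-\frac12d^TBd$.

A step computing function assigns a vector $s(g,B,\Delta)\in R^n$ to each problem (1.1). With $s_*$ a solution of (1.1), we abbreviate

$$pred=pred(s(g,B,\Delta),g,B),\qquad pred_*=pred(s_*,g,B).$$

The two conditions involve positive constants $c_1$, $\bar c_1$, and $c_2$ that do not depend on $g$, $B$, or $\Delta$.

**Condition #1**

$$pred\ \ge\ c_1\min\Big\{\|g\|\Delta,\ \bar c_1\frac{\|g\|^2}{\|B\|}\Big\},$$

where the minimum is read as $\|g\|\Delta$ if $B=0$.

**Condition #2**

$$pred\ \ge\ c_2(-\lambda_1)\Delta^2 .$$

The following result contains Theorem 2 of Byrd, Schnabel, and Shultz [1986]. Their lower bound on $pred/pred_*$ is (2.1) with the entry $\bar c_1c_2$ replaced by the smaller number $2\bar c_1c_2/(2+\bar c_1)$.

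**Theorem 1.** Let the step computing function $s$ satisfy Conditions #1 and #2, let $\kappa>0$, and put

$$\tau=\frac1\kappa\min\{\,2c_1\bar c_1,\ \ \bar c_1c_2,\ \ \tfrac12\kappa c_1,\ \ \tfrac12\kappa c_2\,\}. \tag{2.1}$$

Then $pred\ge\tau\,pred_*$ for every problem (1.1) in which $\lambda_1\ne0$ and $\|B\|/|\lambda_1|\le\kappa$.

**Proof.** Let $t=\|s_*\|\le\Delta$. For any $\mu>0$, the quantity $\|g\|t-\frac12\mu t^2$ is at most $\|g\|\Delta$, and by completing the square it is at most $\|g\|^2/(2\mu)$. Hence, for every positive $\mu\ge\lambda_1$,

$$pred_*\ \le\ \|g\|t-\tfrac12\lambda_1t^2\ \le\ \min\Big\{\|g\|\Delta,\ \frac{\|g\|^2}{2\mu}\Big\}+\tfrac12(\mu-\lambda_1)\Delta^2 . \tag{2.2}$$

If $\lambda_1>0$, take $\mu=\lambda_1\ge\|B\|/\kappa$. The last term vanishes. Since $\tau\le c_1$ and $\frac12\tau\kappa\le c_1\bar c_1$, Condition #1 gives

$$\tau\,pred_*\ \le\ \min\Big\{\tau\|g\|\Delta,\ \tfrac12\tau\kappa\frac{\|g\|^2}{\|B\|}\Big\}\ \le\ pred . \tag{2.3}$$

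If $\lambda_1<0$, take $\mu=\|B\|/(2\bar c_1)\le\kappa|\lambda_1|/(2\bar c_1)$. The minimum in (2.2) is at most $pred/c_1$ by Condition #1, and $|\lambda_1|\Delta^2\le pred/c_2$ by Condition #2. Thus, by (2.1),

$$\tau\,pred_*\ \le\ \Big(\frac{\tau}{c_1}+\frac{\tau\kappa}{4\bar c_1c_2}+\frac{\tau}{2c_2}\Big)pred\ \le\ \big(\tfrac12+\tfrac14+\tfrac14\big)\,pred\ =\ pred .\qquad\square \tag{2.4}$$

We now compare this argument with the original one. For positive definite $B$, the estimate (2.3) is that of Byrd, Schnabel, and Shultz. They obtain it by combining a linear bound with a separate calculation involving the Newton step and $\|B^{-1}\|$. Here both parts are already in (2.2).

The larger saving occurs when $\lambda_1<0$. The original proof starts from $pred_*\le\|g\|\Delta+\frac12|\lambda_1|\Delta^2$, which is the limit of (2.2) as $\mu\to0$. Condition #1 controls the term $\|g\|\Delta$ only when $\Delta\le\bar c_1\|g\|/\|B\|$, so that proof must divide at this radius. For smaller radii it averages the two conditions and estimates a quotient of sums. For larger radii it derives another bound, in terms of $\|B\|\Delta^2$, and applies Condition #2. With our value of $\mu$, the minimum in (2.2) is exactly the minimum in Condition #1, and it does not matter which entry is the smaller. The one line (2.4) therefore replaces both arguments.

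## 3. The Dependence on $\kappa$.

The fraction (2.1) is of order $1/\kappa$ for large $\kappa$. This section shows that under Conditions #1 and #2 this order is correct when $\lambda_1>0$, and that the correct order is $1/\sqrt\kappa$ when $\lambda_1<0$.

Our two examples use a step that does no more than the conditions require. Take $n=2$ and any step computing function that satisfies Conditions #1 and #2. For each problem, let $L\ge0$ be the larger of the right-hand sides of the two conditions. The reduction in the model is zero at the origin and at least $L$ at $s(g,B,\Delta)$. By continuity, the step can be shortened so that $pred=L$. The resulting function satisfies both conditions with the same constants, and it is the one used in the examples. We also set

$$K=\sqrt{\frac{\kappa}{c_1\bar c_1c_2}}\ .$$

**Example 1** (positive definite case)

Let $\kappa\ge\max\{1,\bar c_1\}$, $B=diag(1,\kappa)$, $g=(1,0)^T$, and $\Delta=1$. Then $L=c_1\bar c_1/\kappa$, while $s_*=(-1,0)^T$ and $pred_*=\frac12$. Thus $pred/pred_*=2c_1\bar c_1/\kappa$, which is the fraction given by the first entry in (2.1).

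**Example 2** (indefinite case)

Let $\kappa\ge1$, $B=diag(-1,\kappa)$, $g=(c_2K,0)^T$, and $\Delta=1$. The right-hand side of Condition #1 is at most $c_1\bar c_1c_2^2K^2/\kappa=c_2$, and that of Condition #2 equals $c_2$. Hence $L=c_2$. Again $s_*=(-1,0)^T$, so

$$pred_*=c_2K+\tfrac12=\Big(K+\frac1{2c_2}\Big)pred .$$

Another substitution in (2.2) shows that, for large $\kappa$, Example 2 is a worst case among problems with $\lambda_1<0$.

**Theorem 2.** Let the step computing function $s$ satisfy Conditions #1 and #2, and let $\kappa\ge4\bar c_1c_2/c_1$. Then

$$pred_*\ \le\ \Big(K+\frac1{2c_2}\Big)pred$$

for every problem (1.1) in which $\lambda_1<0$ and $\|B\|/|\lambda_1|\le\kappa$.

**Proof.** Take $\mu=c_2K|\lambda_1|$ in (2.2). The hypotheses give

$$1\le\tfrac12Kc_1\qquad\text{and}\qquad\frac1{2\mu}\le\frac{\kappa}{2c_2K\|B\|}=\tfrac12K\,\frac{c_1\bar c_1}{\|B\|}.$$

By Condition #1, the minimum in (2.2) is therefore at most $\frac12K\,pred$. By Condition #2, the remaining term satisfies

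$$\tfrac12(c_2K+1)|\lambda_1|\Delta^2\le\Big(\tfrac12K+\frac1{2c_2}\Big)pred .$$

Adding the two bounds proves the theorem. $\square$

## 4. Conclusions.

The theorem of Byrd, Schnabel, and Shultz follows from the single inequality (2.2), with no loss in its constants. The proof uses nothing about $s_*$ except that it lies in the trust region. The same inequality gives the exact worst case under Conditions #1 and #2 when $\lambda_1<0$, $\|B\|/|\lambda_1|\le\kappa$, and $\kappa\ge\max\{1,4\bar c_1c_2/c_1\}$.

The examples in Section 3 describe only what these two conditions can guarantee. A particular method may do much better, as the experiments of Byrd, Schnabel, and Shultz [1986] indicate for minimization over two-dimensional subspaces.

## References.

R. H. Byrd, R. B. Schnabel, and G. A. Shultz [1986], "Approximate solution of the trust region problem by minimization over two-dimensional subspaces", Technical Report CU-CS-346-86, Department of Computer Science, University of Colorado at Boulder. Published in *Mathematical Programming* 40 (1988), pp. 247-263. Theorem numbers refer to the report.

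D. M. Gay [1981], "Computing optimal locally constrained steps", *SIAM Journal on Scientific and Statistical Computing* 2, pp. 186-197.

S. Gratton and Ph. L. Toint [2022], "OFFO minimization algorithms for second-order optimality and their complexity", arXiv:2203.03351.

J. J. Moré and D. C. Sorensen [1983], "Computing a trust region step", *SIAM Journal on Scientific and Statistical Computing* 4, pp. 553-572.

M. J. D. Powell [1970], "A new algorithm for unconstrained optimization", in *Nonlinear Programming*, J. B. Rosen, O. L. Mangasarian, and K. Ritter, eds., Academic Press, New York, pp. 31-65.

G. A. Shultz, R. B. Schnabel, and R. H. Byrd [1985], "A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties", *SIAM Journal on Numerical Analysis* 22, pp. 47-67.

D. C. Sorensen [1982], "Newton's method with a model trust region modification", *SIAM Journal on Numerical Analysis* 19, pp. 409-426.

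Y. Yuan [2000], "On the truncated conjugate gradient method", *Mathematical Programming* 87, pp. 561-573.
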